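# Pure Differential Privacy from Weak Intermediaries: A Sharp Threshold for Amplifying Parity

Claude

*Autonomous unpublished manuscript*

**Abstract.** Cheu and Yan obtain pure differential privacy from $(\varepsilon,q)$-*relaxed* shufflers and aggregators, which err with probability $q$ and leak $\varepsilon$ in log-likelihood-ratio distance. Their protocols inherit both defects. We ask when independent parallel calls to such an intermediary can drive both to zero.

For the aggregator modulo 2, we find the threshold. If $q<1/(1+e^{2\varepsilon})$, a non-interactive public-coin protocol turns every $(\varepsilon,q)$-relaxation into an arbitrarily good aggregator for any modulus. If $q>1/(1+e^{2\varepsilon})$, some relaxation admits no such protocol. For $\varepsilon>0$, linear secret sharing provably stops short of this threshold. The threshold is $(m-1)/(m-1+e^{2\varepsilon})$ for the modulus $m=3$ and for primes with $m^3\le 4e^{2\varepsilon}$. For shufflers that accept long enough message vectors, every finite $\varepsilon$ and every $q<1$ suffice.

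## 1 Introduction

A trusted curator can estimate a sum of $n$ values in $[0,1]$ under pure differential privacy with error independent of $n$ [DMNS06]. In the local model, the error grows like $\sqrt n$ [BNO08, CSS12]. Cheu and Yan [CY21] close this gap with a *secure intermediary*, a service that shuffles or adds messages before the analyzer sees them.

Their intermediaries need not be perfect. An $(\varepsilon,q)$-relaxation of a function may report the wrong value with probability $q$. It may also leak: each output has probability within a factor $e^{\varepsilon}$ of what an ideal simulator would assign. This log-likelihood-ratio (LLR) guarantee covers every output, however unlikely, and so it is compatible with pure privacy.

The imperfections are passed on, however. Their construction takes an $(\varepsilon,q)$-relaxed shuffler to an $(\varepsilon+\hat\varepsilon,q+\hat q)$-relaxed aggregator, and the privacy bound for their summation protocol is never below $2\varepsilon$. This raises a question:

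> How weak can a relaxed intermediary be, if independent calls to it are to yield an arbitrarily secure and arbitrarily correct aggregator?

**Our Contributions.** We locate the threshold for the simplest aggregator, which reports the parity of one bit per user. Amplification is possible when $q<1/(1+e^{2\varepsilon})$ (Theorem 3.1) and can be impossible when the inequality is reversed (Theorem 3.8). The protocol is non-interactive, uses public coins, needs no description of the leakage, and remains secure against any number of corrupt users. We also determine the threshold for $m=3$ and for primes with $m^3\le4e^{2\varepsilon}$.

The construction is the difficult direction. Secret sharing reduces leakage and repetition reduces error, but no linear encoding works once $(1-2q)^2<\tanh\varepsilon$ (Theorem 3.9). Our condition is equivalent to $1-2q>\tanh\varepsilon$. For small $\varepsilon$, the required advantage over guessing therefore drops from order $\sqrt\varepsilon$ to order $\varepsilon$. The new ingredient is a ladder of rare decoy behaviors: any output that would reveal an input is far better explained by a decoy.

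One consequence is a gap theorem for arbitrary intermediaries, including randomized ones. A single parity protocol below the curve $q=1/(1+e^{2\varepsilon})$ implies arbitrarily good aggregators (Corollary 3.10).

Finally, large alphabets remove the obstruction. For any finite $\varepsilon$ and $q<1$, relaxed shufflers with long enough message vectors can be amplified (Theorem 4.1). In all the positive cases, an intermediary of fixed quality gives sums with the central model's order of error at any privacy level (Section 5).

### 1.1 Prior Work

| Source | $(\varepsilon,q)$-relaxed intermediary | Resulting aggregator |
|---|---|---|
| [CY21] | Shuffler, long vectors, one call | $(\varepsilon+\hat\varepsilon,q+\hat q)$ |
| Thm. 4.1 | Shuffler, long vectors, $q<1$, many calls | Arbitrarily good |
| Thm. 3.1 | Parity, $1-2q>\tanh\varepsilon$, many calls | Arbitrarily good |
| Thm. 3.8 | Parity, $1-2q<\tanh\varepsilon$ | No amplification in general |
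| Thm. 3.9 | Parity, $0\le 1-2q<\sqrt{\tanh\varepsilon}$ | No linear amplification in general |

Ghazi et al. [GGK+20] gave the first accurate pure shuffle protocol for sums, and Ghazi, Kumar, and Manurangsi [GKM23] achieve optimal error with much less communication than [CY21]. Both assume a perfect shuffler. Ghazi et al. [GKM+23] allow a non-uniform permutation, but their shuffler delivers the correct messages and their privacy is approximate. Mixing in a rare input-independent distribution to cover the tails is an idea we take from [GGK+20, CY21].

Amplifying primitives that both err and leak is a classical topic for oblivious transfer [DKS99]. Haitner, Mazor, Shaltiel, and Silbak [HMSS19] use interaction to build oblivious transfer from channels with small log-ratio leakage. In our problem there is no interaction, and the final guarantee must itself be in LLR distance.

The combination of sharing and repetition comes from the polarization lemma of Sahai and Vadhan [SV03]. That lemma needs a quadratic gap, and Holenstein and Renner [HR05] show that oblivious polarization of statistical distance cannot avoid it. Our lower bound for general protocols exploits one very unlikely event, as Balcer and Cheu [BC20] do, together with a degradation argument familiar from the wiretap channel [Wyn75].

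## 2 Preliminaries

All distributions are discrete. We write $\mathrm{SD}$ for statistical distance and
$$\mathrm{LLR}(\mathbf D,\mathbf D')=\sup_z\left|\ln\frac{\mathbf D[z]}{\mathbf D'[z]}\right|,$$
where $z$ ranges over the union of the supports. Both distances obey the triangle inequality and are subadditive over independent products. Neither increases under post-processing or under taking common mixtures.

### 2.1 Relaxed Intermediaries

An intermediary $I$ is a randomized function of the users' messages.

**Definition 2.1** [CY21]. $I$ is an *$(\varepsilon,q)$-relaxation* of $f$ if there are algorithms $\mathrm{POST}$ and $\mathrm{SIM}$ such that, for every input $\vec y$,
$$\mathrm{SD}(\mathrm{POST}(I(\vec y)),f(\vec y))\le q\qquad\text{and}\qquad\mathrm{LLR}(I(\vec y),\mathrm{SIM}(f(\vec y)))\le\varepsilon .$$

The aggregator $\Sigma^{m,n}$ adds at most $n$ residues modulo $m$. We call $\Sigma^{2,n}$ *parity*. The shuffler $S^{d,n}$ takes $d$ bits from each of at most $n$ users and permutes all of them uniformly. Throughout, $\Lambda:=e^{2\varepsilon}$.

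We use the following special case of Cheu and Yan's construction.

**Theorem 2.2** [CY21, Section 3]. *For all $M\ge2$ and $\hat\varepsilon,\hat q\in(0,1)$, there are $d=\mathrm{poly}(M,1/\hat\varepsilon,1/\hat q)$ and a local randomizer $R$ such that $S^{d,2}\circ R^2$ is an $(\hat\varepsilon,\hat q)$-relaxation of $\Sigma^{M,2}$.*

### 2.2 Protocols with Many Calls

In a protocol with $k$ calls, each user computes $k$ messages from their input, private coins, and public coins. The $j$-th messages go to the $j$-th execution of $I$. Executions use independent randomness and see only their own messages. The *view* consists of the public coins and the $k$ outputs. Users share no secrets and receive no messages.

An *attack* specifies a set of corrupt users and their messages or dropouts. These messages may depend on the public coins.

**Definition 2.3.** A protocol is a *robust $(\hat\varepsilon,\hat q)$-aggregator modulo $M$* if:

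1. Without an attack, its view is an $(\hat\varepsilon,\hat q)$-relaxation of $\Sigma^{M,n}$.
2. Under any attack, its view is within LLR distance $\hat\varepsilon$ of a distribution determined by the attack and the sum of the honest inputs.

The pair $(\varepsilon,q)$ is *amplifiable for $f$* if, for all $M\ge2$ and $\hat\varepsilon,\hat q\in(0,1)$, one protocol is a robust $(\hat\varepsilon,\hat q)$-aggregator modulo $M$ for every $(\varepsilon,q)$-relaxation $I$ of $f$. The analyzer may use the algorithm $\mathrm{POST}$ of $I$.

**Fact 2.4.** *Suppose a protocol with $k$ calls to $f$ is an $(\hat\varepsilon,\hat q)$-relaxation of $g$. Replacing each call by an independent $(\varepsilon,q)$-relaxation of $f$ gives an $(\hat\varepsilon+k\varepsilon,\hat q+kq)$-relaxation of $g$.*

To see this, condition on the messages, apply subadditivity to the $k$ calls, average over the messages, and use the triangle inequality.

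## 3 Creating a Strong Aggregator from a Weak One

### 3.1 Setup and Intuition

Consider two users, Alice and Bob, with signs $x,y\in\{\pm1\}$ and access to relaxed parity. One call gives an estimate whose correlation with $xy$ is at least $\mu=1-2q$. For uniform inputs, no output biases $x$ or $y$ by more than $\rho=\tanh\varepsilon$. We are promised only that $\mu>\rho$.

**A first attempt.** Splitting each input into $t$ shares changes these quantities to $\mu^t$ and $\rho^t$. Repeating about $k=\mu^{-2t}$ times then restores correctness. On a typical output the leaks mostly cancel, leaving $\sqrt k\rho^t\ll1$. But LLR security also covers the output on which they all point the same way. There the leakage is $k\rho^t$, which is small only if $\rho<\mu^2$.

**Correcting the attempt.** Instead of repeating their signs, let Alice and Bob send independent coins with means $x\alpha$ and $y\beta$. Along each hyperbola $\alpha\beta=\text{const}$, the log-likelihood of any fixed output is nearly affine in the two means. If the output strongly favors $(x,y)$ over $(-x,-y)$, then it favors one end of the hyperbola far more strongly. So the users should occasionally move along the hyperbola, and Alice should discard her input when she does.

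The users cannot coordinate these moves. Bob may raise $\beta$ while Alice behaves normally. That event needs a decoy with a still larger $\beta$, and so on. The regress must stop, since $\beta\le1$.

To end it, Alice splits her input across two groups of calls. Each step that raises Bob's amplitude in one group lowers it much faster in the other. After a constant number of steps, Bob's coins in the other group are essentially fair. They then hide Alice's share, and her own decoys handle the remaining leakage.

### 3.2 Rigorous Analysis

**Theorem 3.1.** *Fix $m\ge2$ and $\varepsilon,q\ge0$. Suppose that either*

*(a) $q<1/(1+\Lambda)$, or*

*(b) $m$ is a prime with $m\le3$ or $m^3\le4\Lambda$, and $q<(m-1)/(m-1+\Lambda)$.*

*Then $(\varepsilon,q)$ is amplifiable for $\Sigma^{m,n}$, for every $n\ge2$. The protocol makes $\mathrm{poly}(n,M,1/\hat\varepsilon,1/\hat q)$ calls, or $n^2\,\mathrm{polylog}(n/\hat\varepsilon\hat q)$ calls when $M=2$. The constants and degrees depend on $m,\varepsilon,q$.*

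Until the last step of the proof, only Alice and Bob are active and the other honest users send 0. Fix the public coins and the messages of all other users. Each call is then a channel $J$ from the residues $u,v$ of Alice and Bob to an output $z$, and
$$u+v=u'+v'\quad\Longrightarrow\quad J(z\mid u,v)\le\Lambda\, J(z\mid u',v').\tag{1}$$
Our security arguments use only (1) and allow a different channel in each call. They therefore hold for every value of the public coins and under every attack. Our correctness arguments assume no attack and average over the public coins.

Call a function $\pi$ on $\mathbb Z_m$ *balanced* if $0<\max\pi\le\Lambda\min\pi$. By (1), the function $u\mapsto\sum_vJ(z\mid u,v)$ is balanced for every possible $z$. The same holds with the users exchanged. Let $\omega=e^{2\pi i/m}$. The hypothesis of the theorem enters only through the next claim, proved in Appendix A.1.

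**Claim 3.2.** *There are $0<\rho<\mu\le1$ such that:*

1. *Every balanced distribution $\pi$ has $|\mathbb E_{u\sim\pi}[\omega^u]|\le\rho$.*
2. *If $e\in\mathbb Z_m$ is nonzero with probability at most $q$, and $\lambda$ is an independent uniform unit of $\mathbb Z_m$, then $\mathbb E[\omega^{\lambda^{-1}e}]$ is real and at least $\mu$.*

A *gadget* is a protocol for Alice and Bob with inputs $x,y\in\{\pm1\}$. For each possible output $z$, write
$$\Pr[z\mid x,y]=w_z\,(1+a_zx+b_zy+c_zxy).\tag{2}$$
Under uniform inputs, $w_z$ is the probability of $z$, and $a_z,b_z,c_z$ are the posterior means of $x,y,xy$. In particular these three lie in $[-1,1]$.

#### Step 1: Widening the gap

**Claim 3.3.** *For every $t\ge1$, there is a gadget $G_t$ with $t$ calls in which $|a_z|,|b_z|\le\rho^t$ for all $z$. The analyzer can compute $D\in[-1,1]$ with $\mathbb E[D\mid x,y]=\gamma xy$, where $\gamma\ge\mu^t/4$.*

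*Proof.* Alice draws $\vec u\in\mathbb Z_m^t$ with probability $m^{-t}(1+x\operatorname{Re}\omega^{\sum_j u_j})$. Bob draws $\vec v$ from $y$ in the same way. For call $j$, the public coins supply a uniform unit $\lambda_j$ and uniform residues $\theta_j,\theta'_j$. The users submit $\lambda_ju_j+\theta_j$ and $\lambda_jv_j+\theta_j'$. These maps preserve (1).

Under uniform $x,y$, the vectors $\vec u,\vec v$ are uniform. Given $z$, the $u_j$ are therefore independent with balanced distributions $\pi_j$. Since $\mathbb E[x\mid\vec u]=\operatorname{Re}\omega^{\sum_j u_j}$,
$$|a_z|=\Big|\operatorname{Re}\prod_j\mathbb E_{u\sim\pi_j}[\omega^u]\Big|\le\rho^t.$$
The bound on $b_z$ is symmetric.

The analyzer computes
$$\hat s_j=\lambda_j^{-1}(\mathrm{POST}(z_j)-\theta_j-\theta'_j)=u_j+v_j+\lambda_j^{-1}e_j,$$
where $e_j$ is the error of call $j$. The submitted messages are uniform and independent of $(\vec u,\vec v,\vec\lambda)$. Hence the errors are independent of these variables and of each other.

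Let $D=\operatorname{Re}\omega^{\sum_j\hat s_j}$. The mean of $\omega^{\sum_j u_j}$ is $x$ when $m=2$ and $x/2$ otherwise, and likewise for Bob. Claim 3.2 now gives the stated mean of $D$. ∎

#### Step 2: The ladder

**Claim 3.4.** *For every $p\in(0,1/4)$, there is a gadget with $\mathrm{polylog}(1/p)$ calls in which $|a_z|\le1/2$ for all $z$. On every input, the analyzer recovers $xy$ except with probability $4p$.*

*Proof.* Fix an integer $r\ge5$ with $(\mu/\rho)^{(r-4)/2}\ge\mu^{-2}$, and set
$$L=5+10\ln\frac{1200(2r+1)}{p^2},\qquad \Gamma=1024\,L^{2r}\ln\frac1p .$$
Let $t$ be the least integer for which $K:=(\mu/\rho)^{t/2}$ satisfies $K^2\ge100\,\Gamma$. Then $L\le K=\mathrm{polylog}(1/p)$. Define
$$\alpha_0=\frac1{2K},\qquad
\beta_i=\begin{cases}\frac12L^{i-r}&0\le i\le r\\ \frac12L^{-r}K^{i}&-r\le i<0\end{cases},\qquad
k=\left\lceil\frac{\Gamma K^2}{2\mu^{2t}}\right\rceil .$$
Every ratio $\beta_{i+1}/\beta_i$ is $L$ or $K$. We have $k\le\Gamma K^2\mu^{-2t}\le\Gamma K^{r-2}$ and $(\rho/\mu)^{2t}=K^{-4}$. Hence
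$$k\rho^{2t}\le0.01\qquad\text{and}\qquad k\beta_{-r}\le0.01.\tag{3}$$

The gadget consists of two groups of $k$ copies of $G_t$, so it makes $2kt=\mathrm{polylog}(1/p)$ calls.

> **Alice.** With probability $1-p$, choose uniform signs $x_1,x_2$ with product $x$, and set $\alpha_1=\alpha_2=\alpha_0$. Otherwise send a *decoy*: choose independent uniform signs $x_1,x_2$, and choose $\alpha_1,\alpha_2$ independently and uniformly from $\alpha_0\cdot\{K^{-1},L^{-1},1,L,K\}$. In group $g$, give the copies of $G_t$ independent signs of mean $x_g\alpha_g$.
>
> **Bob.** Choose uniform signs $y_1,y_2$ with product $y$. With probability $1-p$, use level $i=0$. Otherwise choose $i$ uniformly from $\{-r,\dots,r\}$. Use independent signs of mean $y_1\beta_i$ in group 1 and mean $y_2\beta_{-i}$ in group 2.
>
> **Analyzer.** In each group, take the sign of the sum of the statistics $D$. Output the product of the two signs.

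*Correctness.* Except with probability $2p$, Alice sends no decoy and Bob uses level 0. Given the signs $x_g,y_g$, the statistics in group $g$ are then independent with mean $x_gy_g\alpha_0\beta_0\gamma$. Since $\alpha_0\beta_0\gamma\ge\mu^t/(16KL^r)$, Hoeffding's inequality bounds the error in each group by $\exp(-k(\alpha_0\beta_0\gamma)^2/2)\le p$.

*The likelihood of one group.* Fix the outputs of all copies, and consider one group. Let $a_j,b_j,c_j$ be the coefficients (2) of its $j$-th output. Suppose the users' signs have means $\alpha,\beta\in[-\frac12,\frac12]$. Up to a factor independent of $\alpha,\beta$, the likelihood is
$$F(\alpha,\beta)=\prod_{j=1}^k(1+a_j\alpha+b_j\beta+c_j\alpha\beta).$$
For $\sigma=\alpha\beta$, define
$$N(\sigma)=\prod_j(1+c_j\sigma),\qquad A(\sigma)=\sum_j\frac{a_j}{1+c_j\sigma},\qquad B(\sigma)=\sum_j\frac{b_j}{1+c_j\sigma},$$
and let $h=A(\sigma)\alpha+B(\sigma)\beta$. Then $F=N(\sigma)\prod_j(1+\xi_j)$, where $\xi_j=(a_j\alpha+b_j\beta)/(1+c_j\sigma)$. These satisfy $\sum_j\xi_j=h$ and $|\xi_j|\le\frac43\rho^t<\frac12$. The bounds $\xi-\xi^2\le\ln(1+\xi)\le\xi$ and (3) give
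$$e^{-0.02}N(\sigma)e^{h}\le F(\alpha,\beta)\le N(\sigma)e^h.\tag{4}$$
Let $F^{\pm}(\alpha,\beta)=\frac12\big(F(\alpha,\beta)\pm F(-\alpha,-\beta)\big)$. Negating both means preserves $\sigma$ and negates $h$. So (4) implies
$$|F^-|\le F^+\le Ne^{|h|},\qquad F^+\ge e^{-0.02}N\cosh h,\qquad |F^-|\le(|h|+0.01)F^+.\tag{5}$$
The last bound uses $|X-Y|/(X+Y)\le\frac12|\ln(X/Y)|$ for $X,Y>0$.

*The likelihood of the gadget.* Let $F_1,F_2$ be the likelihoods of the two groups. For a level $i$, signs $s\in\{\pm1\}^2$, and amplitudes $\alpha_1,\alpha_2$, put
$$\begin{aligned}
\mathrm{Even}(i,s,\alpha_1,\alpha_2)&=F_1^+(\alpha_1,s_1\beta_i)\,F_2^+(\alpha_2,s_2\beta_{-i}),\\
\mathrm{Odd}(i,s)&=F_1^-(\alpha_0,s_1\beta_i)\,F_2^-(\alpha_0,s_2\beta_{-i}).
\end{aligned}$$
Under uniform inputs, $x_1,x_2,y_1,y_2$ are independent and uniform, and a decoy is independent of $x$. Grouping terms by $s_g=x_gy_g$ gives
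$$a_z=\frac{(1-p)\,\mathbb E_{i,s}[\mathrm{Odd}(i,s)]}{W},\qquad W=\mathbb E_{i,s,\alpha_1,\alpha_2}[\mathrm{Even}(i,s,\alpha_1,\alpha_2)].\tag{6}$$
Here $s$ is uniform, and $i,\alpha_1,\alpha_2$ are drawn as in the gadget. Every possible tuple has probability at least $p^2/(100(2r+1))$. With $\zeta:=3e^{-(L-5)/10}$, our choice of $L$ therefore ensures
$$\zeta\cdot\mathrm{Even}(i,s,\alpha_1,\alpha_2)\le W/4\quad\text{for every possible tuple.}\tag{7}$$
We will show that each pair $(i,s)$ satisfies one of the following:

- **(I)** $|\mathrm{Odd}(i,s)|\le\frac14\,\mathrm{Even}(i,s,\alpha_0,\alpha_0)$.
- **(II)** $|\mathrm{Odd}(i,s)|\le\zeta\cdot\mathrm{Even}(i',s,\alpha_1,\alpha_2)$ for some possible tuple.

Pairs of type (I) contribute at most $W/4$ in total to the numerator of (6). By (7), so do pairs of type (II). This gives $|a_z|\le1/2$.

*Case 1: $|i|<r$.* Let $h_g,N_g$ be the values of $h,N$ in group $g$ at the point defining $\mathrm{Odd}(i,s)$. Let $H=\max(|h_1|,|h_2|)$. If $H\le1/5$, then (5) gives (I).

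Otherwise, choose a group with $|h_g|=H$. Of its two summands $A\alpha$ and $B\beta$, the larger in magnitude has magnitude at least $H/2$. Moving to level $i+1$ multiplies Bob's amplitude by $L$ or $K$ in group 1, and divides it by $L$ or $K$ in group 2. Moving to level $i-1$ does the reverse. For either move, Alice has decoy amplitudes that keep the product $\sigma$ unchanged in *both* groups. The values $N,A,B$ are then unchanged too.

One of the two moves multiplies the larger summand by at least $L$ and shrinks the other summand in that group. After this move, $|h_g|\ge(L-1)H/2$. By (5),
$$\mathrm{Even}(i',s,\alpha_1,\alpha_2)\ge\tfrac12e^{-0.04}N_1N_2\,e^{(L-1)H/2},\qquad|\mathrm{Odd}(i,s)|\le N_1N_2\,e^{2H}.$$
The second quantity is at most $3e^{-(L-5)H/2}\le\zeta$ times the first, which is (II).

*Case 2: $|i|=r$.* In one group, Bob's amplitude is $\beta_{-r}$. Consider that group. For $|\alpha|\le1/2$, each factor of $F(\alpha,\pm\beta_{-r})$ is within a multiplicative $1\pm\beta_{-r}$ of the matching factor of $F(\alpha,0)$. Since $N(0)=1$, (3) and (4) give
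$$\big|\ln F(\alpha,\pm\beta_{-r})-A(0)\alpha\big|\le0.04 .$$
Let $H=|A(0)|\alpha_0$. If $H\le1/5$, then $|F^-|\le0.24F^+$ in this group. Since $|F^-|\le F^+$ in the other group, (I) holds.

Otherwise, raise Alice's amplitude in this group to $L\alpha_0$ and change nothing else. The original $|F^-|$ is at most $e^{H+0.04}$, and the new $F^+$ is at least $\frac12e^{LH-0.04}$. Their ratio is at most $3e^{-(L-1)/5}\le\zeta$, so (II) holds. ∎

#### Step 3: Protecting both users

**Claim 3.5.** *For all $\hat\varepsilon,\hat q\in(0,1)$, Alice and Bob can implement an $(\hat\varepsilon,\hat q)$-relaxation of parity with $\mathrm{polylog}(2/\hat\varepsilon\hat q)$ calls.*

*Proof.* Let $p'=\hat q/4$ and $T=\lceil\log_2(2/p'\hat\varepsilon)\rceil$. Each user splits their sign into $2T$ uniform signs with that product. The shares enter $2T$ copies of the ladder with $p=\hat q/(16T)$. In half of the copies the users exchange roles, which is allowed because Claim 3.3 is symmetric.

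Under uniform inputs the copies are independent, so the posterior means multiply. Thus $|a_z|,|b_z|\le2^{-T}\le p'\hat\varepsilon/2$.

Now let each user first flip their input with probability $p'$. With $\nu=1-2p'$, the output has probability
$$w_z(1+\nu a_zx+\nu b_zy+\nu^2c_zxy).$$
The simulator runs this protocol on a random pair with product $xy$, and so outputs $z$ with probability $w_z(1+\nu^2c_zxy)\ge2p'w_z$. The ratio of the two probabilities is within $1\pm\hat\varepsilon/2$, so the LLR distance is at most $\hat\varepsilon$. The error is at most $2p'+8Tp=\hat q$. ∎

#### Step 4: Other moduli and more users

The next reduction uses random tags to simulate a shuffler, in the spirit of [BBGLR20]. We include OR for use in Section 4.

**Claim 3.6.** *Two users can implement an $(\hat\varepsilon,\hat q)$-relaxation of $\Sigma^{M,2}$ with $\mathrm{poly}(M,1/\hat\varepsilon,1/\hat q)$ calls to ideal parity. The same holds with ideal OR.*

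*Proof.* By Theorem 2.2 and Fact 2.4, it suffices to implement the shuffler $S^{d,2}$. Each user draws an independent uniform tag in $[k]$ for each of their bits that equals 1. In call $j\in[k]$, they submit the parity of the number of their tags equal to $j$. For OR, they submit whether that number is positive.

The outputs are a function of the combined multiset of tags, whose distribution depends only on the total number of ones. When the tags are distinct, that total is the number of calls that output 1. This is a $(0,2d^2/k)$-relaxation of $S^{d,2}$. ∎

The last reduction is the usual additive sharing argument (see, e.g., [CK93]).

**Claim 3.7.** *Suppose every pair of users has an $(\hat\varepsilon/n^2,\hat q/n^2)$-relaxation of $\Sigma^{M,2}$ whose security holds for all public coins and all messages of the other users. Then there is a robust $(\hat\varepsilon,\hat q)$-aggregator modulo $M$ that runs each of these once.*

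*Proof.* User $i$ chooses uniform shares $(x_{ij})_{j\ne i}$ that sum to $x_i$. The pair $\{i,j\}$ aggregates $x_{ij}$ and $x_{ji}$, and the analyzer adds the results. Correctness follows from a union bound.

Fix an attack. Label each honest pair by $x_{ij}+x_{ji}$, and each pair with only $i$ honest by $x_{ij}$. By subadditivity, the view is within LLR distance $\hat\varepsilon$ of a randomized function of these labels.

The sharing of honest user $i$ adds a uniform zero-sum vector to the labels of the pairs containing $i$. Any two honest users have a pair in common, so these vectors generate all zero-sum labelings. The labels are thus uniform subject to their total, which is the honest sum. ∎

**Wrapping up.** Insert Claim 3.5 into Claim 3.6 using Fact 2.4, then apply Claim 3.7. For $M=2$, skip Claim 3.6. This proves Theorem 3.1. ∎

### 3.3 Impossibility Results

Let $\mathrm{RR}_\Lambda(v)$ be randomized response on $\mathbb Z_m$. It reports $v$ with probability $\Lambda/(\Lambda+m-1)$ and each other residue with probability $1/(\Lambda+m-1)$. For $\Lambda'\ge1$ and $\delta>0$, define
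$$I_{\Lambda',\delta}(\vec y)=\begin{cases}(\textsf{sum},\ \mathrm{RR}_{\Lambda'}(\sum_iy_i))&\text{with probability }1-\delta,\\(\textsf{leak},\ \mathrm{RR}_\Lambda(y_1))&\text{with probability }\delta.\end{cases}$$
Missing messages count as 0. The error is at most $\delta+(m-1)/(\Lambda'+m-1)$.

For small $\delta$, this intermediary is $\varepsilon$-LLR secure. The simulator outputs each $(\textsf{leak},v)$ with probability $\delta e^\varepsilon/(\Lambda+m-1)$, and otherwise runs the first branch. Each leak output is then matched within a factor $e^{\varepsilon}$. For the other outputs, the ratio tends to 1 as $\delta\to0$, and it equals 1 if $\varepsilon=0$.

**Theorem 3.8.** *Let $m,n\ge2$ and $q>(m-1)/(m-1+\Lambda)$. There is an $(\varepsilon,q)$-relaxation $I$ of $\Sigma^{m,n}$ with the following property. If a protocol with any number of calls to $I$ is an $(\hat\varepsilon,\hat q)$-relaxation of $\Sigma^{M,n}$, then*
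$$\hat q\ge\frac{M-1}{M-1+e^{2\hat\varepsilon}}.$$

*Proof.* Take $I=I_{\Lambda,\delta}$ with $\delta$ small, and fix the public coins. Let $V_x$ be the distribution obtained by applying $\mathrm{RR}_\Lambda$ to each of user 1's $k$ messages on input $x$.

When user 1 holds $x$, the probability that every call leaks and displays $\vec v$ is $\delta^kV_x[\vec v]$. The inputs $(x,x',0,\dots,0)$ and $(x',x,0,\dots,0)$ have equal sums, so security implies
$$\mathrm{LLR}(V_x,V_{x'})\le2\hat\varepsilon\qquad\text{for all }x,x'.\tag{8}$$

The view on $(x,0,\dots,0)$ is a post-processing of $\vec v\sim V_x$. Indeed, sample the other users' messages and the branch of each call. In a leak branch, display $v_j$. In a sum branch, display $v_j$ plus the other messages.

The $M$ views on these inputs are therefore within LLR distance $2\hat\varepsilon$ of one another. On the all-zero input, each of the $M-1$ wrong answers has probability at least $e^{-2\hat\varepsilon}(1-\hat q)$. Hence $\hat q\ge(M-1)e^{-2\hat\varepsilon}(1-\hat q)$. ∎

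This matches Theorem 3.1(b), and in particular gives the threshold for parity.

Next we show that the first attempt cannot be repaired by a better linear code. Call a parity protocol *linear* if user 1 sends a uniform codeword $c\in\mathcal C$ subject to $\chi(c)=x_1$. Here $\mathcal C$ is a binary linear code and $\chi$ is a nonzero linear functional on it. Both may depend on the public coins. Let $h_2$ denote binary entropy.

**Theorem 3.9.** *Let $n\ge2$, $q\le1/2$, and $(1-2q)^2<\tanh\varepsilon$. There is an $(\varepsilon,q)$-relaxation $I$ of parity with the following property. If a linear protocol using $I$ is an $(\hat\varepsilon,\hat q)$-relaxation of parity with $\hat q\le1/2$, then $1-h_2(\hat q)\le\tanh\hat\varepsilon$.*

The proof is in Appendix A.2. We close the section with a consequence for general intermediaries.

**Corollary 3.10.** *For any intermediary $I$ with $n\ge2$ users, exactly one of the following holds in the absence of attacks.*

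1. *Every protocol using $I$ that is an $(\varepsilon,q)$-relaxation of parity has $q\ge1/(1+e^{2\varepsilon})$.*
2. *For all $M\ge2$ and $\hat\varepsilon,\hat q>0$, some protocol using $I$ is an $(\hat\varepsilon,\hat q)$-relaxation of $\Sigma^{M,n}$.*

*Proof.* The second statement contradicts the first. A protocol that violates the first can itself serve as the intermediary in Theorem 3.1, which gives the second. ∎

## 4 Strong Aggregators from Arbitrarily Weak Shufflers

The obstruction in Theorem 3.8 recedes as $m$ grows. We now show that no other obstruction takes its place.

**Theorem 4.1.** *For every $\varepsilon\ge0$ and $q<1$, there are $m_0$ and $d_0$ such that the following holds for all $n\ge2$. The pair $(\varepsilon,q)$ is amplifiable for $\Sigma^{m,n}$ when $m\ge m_0$, and for $S^{d,n}$ when $d\ge d_0$.*

*Proof.* We first build a two-user $(\xi,\xi)$-relaxation of OR, for any fixed $\xi\in(0,1)$ and all large $m$. Choose $\ell$ so that $\mathrm{Bin}(\ell,1-q)\ge5$ except with probability $\xi$.

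Choose a list $\mathcal C$ of $m^2$ vectors in $\mathbb Z_m^\ell$ such that every box $B_1\times\dots\times B_\ell$ has frequency in $\mathcal C$ within $\xi\Lambda^{-\ell}/2$ of its density. There are at most $2^{m\ell}$ boxes. By Hoeffding's inequality and a union bound, a random list works for large $m$.

A user with input 0 picks a random member of $\mathcal C$. A user with input 1 picks a uniform vector. They submit the coordinates to $\ell$ calls, masked as in Claim 3.3. The analyzer obtains $\hat s=\vec u+\vec v+\vec e$. The error $\vec e$ is independent of $(\vec u,\vec v)$, and its coordinates are independently zero with probability at least $1-q$. The analyzer reports 0 if $\hat s$ agrees with some member of $\mathcal C+\mathcal C$ in at least five coordinates.

*Correctness.* If both inputs are 0, the error is at most $\xi$ by the choice of $\ell$. Otherwise $\hat s$ is uniform, and the error is at most $m^4\binom\ell5m^{-5}\le\xi$ for large $m$.

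*Security.* Suppose Bob's vector is uniform. By (1), the likelihood of any possible output is a product of $\ell$ balanced functions of Alice's coordinates. Rescale each to take values in $[1/\Lambda,1]$. The product is then a mixture of indicators of boxes, and it is at least $\Lambda^{-\ell}$. Its average over $\mathcal C$ is therefore within a factor $1\pm\xi/2$ of its uniform average.

So the views on $(0,1)$ and $(1,1)$ are within LLR distance $\xi$, and the same holds for $(1,0)$. The simulator runs the protocol on $(0,0)$ or $(1,1)$, according to the OR.

*Amplification.* Take $\xi$ to be a small absolute constant. Claim 3.6 and Fact 2.4 give a $(0.1,0.1)$-relaxation of two-user parity, whose security uses only (1). Since $0.1<1/(1+e^{0.2})$, the construction of Section 3.2 applies to it.

*Shufflers.* Let $M=m_0(\varepsilon+1,(1+q)/2)$. Alice and Bob apply Theorem 2.2 with this modulus and parameters $(1/2,(1-q)/2)$. This fixes $d_0$. All unused bits are set to 0. For any fixed messages of the other users, the ideal shuffler's output is a post-processing of the shuffle of Alice's and Bob's bits. By Fact 2.4, each call to the relaxed shuffler thus gives an $(\varepsilon+1,(1+q)/2)$-relaxation of $\Sigma^{M,2}$ that stays secure under attacks. The first part of the proof applies. ∎

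## 5 Pure DP Sums from Weak Intermediaries

Following [CY21], a protocol is *$\varepsilon'$-robustly differentially private* if changing one honest input moves the view by at most $\varepsilon'$ in LLR distance, under every attack on at most $n/2$ users.

**Corollary 5.1.** *Let $I$ be a relaxed aggregator or shuffler covered by Theorem 3.1 or Theorem 4.1. For all $\varepsilon'\in(0,1)$ and $\eta\in(0,1/2)$, there is an $\varepsilon'$-robustly differentially private protocol that uses independent calls to $I$ and estimates the sum of $n$ values in $[0,1]$ with error $O(\frac1{\varepsilon'}\log\frac1\eta)$, except with probability $\eta$.*

*Proof.* Cheu and Yan [CY21, Section 4] give a protocol with one ideal modular aggregation that is $(\varepsilon'/2)$-robustly private and has this error except with probability $\eta/2$. Replace the ideal aggregator by a robust $(\varepsilon'/4,\eta/2)$-aggregator.

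Under attack, the new view is within $\varepsilon'/4$ of a post-processing of the sum of the honest messages. That sum is $(\varepsilon'/2)$-private, since it is the ideal output when corrupt users send 0. The triangle inequality gives privacy $\varepsilon'$, and a union bound gives accuracy. ∎

The hidden constant is absolute. The quality of $I$ affects only the number of calls.

## 6 Conclusion and Open Questions

Relaxed parity can be amplified below the curve $q=1/(1+e^{2\varepsilon})$, and in general cannot be amplified above it. We have not settled the points on the curve itself.

For a general modulus, our results place the threshold between $1/(1+e^{2\varepsilon})$ and $(m-1)/(m-1+e^{2\varepsilon})$, and show that it tends to 1 as $m$ grows with $\varepsilon$ fixed. Its exact value outside the range of Theorem 3.1(b) is open.

Two other questions remain. Our number of calls grows quickly near the threshold, and we do not know the true rate. Also, Theorem 3.8 rules out good aggregators but does not rule out accurate private sums, since a protocol might use the intermediary's errors as its privacy noise.

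## A Deferred Proofs for Section 3

### A.1 Proof of Claim 3.2

The expectation $\mathbb E[\omega^{\lambda^{-1}e}]$ is real because $\lambda$ and $-\lambda$ have the same distribution. It is at least $1-2q$. For prime $m$, a nonzero error becomes a uniform nonzero residue, so the expectation is at least $1-qm/(m-1)$. Take $\mu$ to be the first bound in case (a) and the second in case (b).

Let $\rho_0$ be the maximum of $|\mathbb E_{u\sim\pi}[\omega^u]|$ over balanced distributions. It suffices to show $\rho_0<\mu$, since we may then take any $\rho$ strictly between them.

*Case (a).* For a unit complex number $\kappa$, the function $g(u)=\operatorname{Re}(\kappa\omega^u)$ takes values in $[-1,1]$ and sums to zero. Thus $1+g$ and $1-g$ are nonnegative with equal sums. For balanced $\pi$, this gives $\mathbb E_\pi[1+g]\le\Lambda\,\mathbb E_\pi[1-g]$. Maximizing over $\kappa$,
$$\rho_0\le\frac{\Lambda-1}{\Lambda+1}<1-2q.$$

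*Case (b).* Up to scaling, a balanced function lies in the cube $[1,\Lambda]^m$. So a balanced distribution is a mixture of distributions proportional to $1+(\Lambda-1)\mathbf 1_S$ with $S\subseteq\mathbb Z_m$. It suffices to bound
$$\frac{(\Lambda-1)\,\big|\sum_{u\in S}\omega^u\big|}{m+(\Lambda-1)|S|}.$$
For $|S|=1$, this equals $1-m/(\Lambda+m-1)$. If $m\le3$, every sum has magnitude at most 1, so singletons are optimal.

In general, two distinct $m$-th roots of unity have a sum of magnitude at most $2\cos(\pi/m)$. Averaging over pairs gives $|\sum_{u\in S}\omega^u|\le|S|\cos(\pi/m)$ for $|S|\ge2$. The ratio is then at most $\cos(\pi/m)\le1-4/m^2$. When $m^3\le4\Lambda$, singletons are again optimal.

Thus $\rho_0=1-m/(\Lambda+m-1)$. This is below $1-qm/(m-1)$ exactly when $q<(m-1)/(\Lambda+m-1)$. ∎

### A.2 Proof of Theorem 3.9

Let $\rho=\tanh\varepsilon=(\Lambda-1)/(\Lambda+1)$. Let $S_\rho\subseteq[k]$ contain each index independently with probability $\rho$. We use the following comparison between noise and erasure [PW17].

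> Let $c\in\{0,1\}^k$ be jointly distributed with $x$, independently of $S_\rho$. Obtain $\tilde c$ by flipping each bit of $c$ independently with probability $(1-\sqrt\rho)/2$. Then the mutual information satisfies $\mathrm I(x;\tilde c)\le \mathrm I(x;c_{S_\rho}\mid S_\rho)$.

Choose $\Lambda'$ so that $\mathrm{RR}_{\Lambda'}$ flips a bit with probability $(1-\sqrt\rho)/2<q$. For small $\delta$, the intermediary $I_{\Lambda',\delta}$ is an $(\varepsilon,q)$-relaxation of parity. Fix the public coins. The derivation of (8) used only the leak branch, so (8) still holds.

Let $c$ be uniform in $\mathcal C$ and let $x=\chi(c)$. Condition on the event that $\mathrm{RR}_\Lambda$, applied to every coordinate of $c$, returns $\vec 0$. By (8), the posterior mean of $(-1)^x$ is at most $\tanh\hat\varepsilon$.

We bound this mean from below by a random-cluster expansion [FK72]. The posterior of $c$ is proportional to
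$$\prod_j\big(1+(\Lambda-1)\mathbf 1[c_j=0]\big)=\sum_{S\subseteq[k]}(\Lambda-1)^{|S|}\,\mathbf 1[c_S=0].$$
Let $\mathcal C_S=\{c\in\mathcal C:c_S=0\}$. We can sample the posterior by drawing $S$ with probability proportional to $(\Lambda-1)^{|S|}|\mathcal C_S|$, and then drawing $c$ uniformly from $\mathcal C_S$.

Say that $S$ *determines* $\chi$ if $\chi$ vanishes on $\mathcal C_S$. Otherwise $\chi$ is unbiased on $\mathcal C_S$. The posterior mean of $(-1)^x$ is therefore the probability that $S$ determines $\chi$.

Adding an index to $S$ at most halves $|\mathcal C_S|$. Given the status of all other indices, each index thus lies in $S$ with odds at least $(\Lambda-1)/2$, that is, with probability at least $\rho$. Sampling the indices in turn couples $S$ so that it contains $S_\rho$. Determining $\chi$ is preserved under supersets, so
$$\mathrm I(x;\tilde c)\le \mathrm I(x;c_{S_\rho}\mid S_\rho)=\Pr[S_\rho\text{ determines }\chi]\le\tanh\hat\varepsilon,$$
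with information measured in bits.

The view on $(x,0,\dots,0)$ is a post-processing of $\tilde c$. In a sum branch, add the other users' messages. In a leak branch, add further noise, which is possible because $\rho\le\sqrt\rho$. Averaging over the public coins and applying Fano's inequality gives $1-h_2(\hat q)\le\tanh\hat\varepsilon$. ∎
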